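# Overlap Alone Makes Simulated Annealing Optimal for Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated annealing minimizes a linear function over a convex body in $\mathbb{R}^n$ by passing through $O^*(\sqrt n)$ distributions, each overlapping the one before. Kalai and Vempala showed that, on a cone, no sequence of *logconcave* functions of the objective does better. We ask whether logconcavity is the cause of this barrier. On the cone it is, since two phases suffice without it. We prove that in the worst case it is not.

We allow a search to choose arbitrary distributions adaptively, and to move its points by arbitrary randomized maps between phases. With inverse-polynomial overlap and polynomially many samples per phase, accuracy $\varepsilon$ takes $\Theta(\sqrt{n/\log n}\,\log(1/\varepsilon))$ phases for $e^{-\sqrt{n/\log n}}\le\varepsilon\le 1/n$. Geometric cooling of Boltzmann distributions attains this bound. The same barrier holds for sampling and for estimating volume. For quasiconvex functions we show that nearly $n$ phases are necessary.

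## 1 Introduction

A stochastic search reaches a difficult distribution through a sequence of intermediate ones, using a sample from each to start a random walk for the next. Kalai and Vempala [8] showed that Boltzmann densities $e^{-c\cdot x/T}$ lead to the minimum of $c\cdot x$ over a convex body in $O^*(\sqrt n)$ such phases, where $O^*$ hides logarithms. They also proved that roughly $\sqrt n$ phases are needed, for densities that are functions of $c\cdot x$, under two assumptions:

1. Each density is logconcave.
2. Consecutive distributions share at least a $1/\mathrm{poly}(n)$ fraction of their mass.

The second assumption is what lets one phase start the next. The first describes the densities for which fast walks were known, and their lower bound fails without it. Their example is a cone with apex at height $0$ and base at height $1$. Give the points at height $t$ the weight $\max\{t,\varepsilon\}^{-n}$. The resulting distribution shares $\Omega(1/(n\ln(1/\varepsilon)))$ of its mass with the uniform distribution on the cone, and as much with the uniform distribution on the tip $t\le\varepsilon$. So two phases suffice. This density even lies in the class for which Chandrasekaran, Deshpande and Vempala [5] proved an isoperimetric inequality.

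No other fixed body can take the place of the cone, because the equal mixture of the first and last distributions always overlaps both. To write this mixture down, however, one needs the ratio of two normalizing constants, and that ratio depends on the body. Can a search that does not know the body use non-logconcave distributions to beat annealing?

We show that it cannot. Section 2 defines a model that keeps only the overlap assumption, and Section 4 proves a lower bound in that model. In Section 5, we show that annealing matches the bound up to a constant factor when the overlap is inverse polynomial. Section 6 treats sampling and volume. It also takes up the closing question of [8], whether annealing extends to quasiconvex functions. In this model, its saving in phases does not.

### 1.1 Related work

The closest result is Theorem 5.1 of [8], described above. The schedule itself goes back to the volume algorithm of Lovász and Vempala [10]. Weights that spread over many temperatures are standard in umbrella and multicanonical sampling [13, 2]. For general Gibbs families, there are lower bounds on the length of non-adaptive schedules [12] and on the number of samples needed to estimate a partition function [7]. These concern a given one-parameter family of distributions.

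The number of *membership queries* needed for convex optimization is now known to be nearly quadratic [9, 14]. This does not bound the number of phases, since one phase may use any number of queries.

Our construction draws on lower bounds for parallel optimization. The affine pieces in Section 4.3 are a rescaled form of Nemirovski's function [11] (see also [1]). The function $W$ there is a relative of the wall function of Bubeck, Jiang, Lee, Li and Sidford [4], who proved a bound of $\Omega(\sqrt{n/\log^3 n})$ rounds of polynomially many local queries. Dogariu [6] gives parallel lower bounds for sampling.

A sampler is stronger than local queries, because it can magnify an exponentially small region without knowing where it is. In particular, hiding a fixed body by a random rotation about the objective axis leaves its normalizing constants unchanged, so the mixture above defeats it. The new ingredients are a wall built on a random tree, which makes the hard bodies *nested*, and an argument that turns nestedness into a bound on phases.

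## 2 Model and guarantees

The *overlap* of two distributions is $1-\|\mu-\nu\|_{tv}$. A search has parameters $N\ge1$ and $\tau\in(0,1)$, and is given a point $X_{\rm init}$ of an unknown set $K$. Let $\nu_0$ be the point mass at $X_{\rm init}$.

**Search.** For phases $i=1,\dots,m$:

- Using private coins and everything seen so far, choose a finite measure $g_i$, a Markov kernel $P_i$, and $N$ query points.
- Learn which query points are in $K$.
- Receive $N$ independent samples from $\nu_i=g_i(\cdot\cap K)/g_i(K)$. (If $g_i(K)=0$, set $\nu_i=\nu_0$.)

Phase $i$ is *legal* if $g_i(K)>0$ and $\nu_{i-1}P_i$ has overlap at least $\tau$ with $\nu_i$. A run is legal if all its phases are.

Sampling is exact and computation is free. The kernel may leave the current point alone, as in [8]. It may also rescale the point, apply a learned transport map, or restart anywhere.

Let $\mathcal K$ be the class of convex bodies in $\mathbb R^n$ with $B(X_{\rm init},1/4)\subseteq K\subseteq B(X_{\rm init},\sqrt n)$. Given a unit vector $c$, a run *succeeds* if it is legal and outputs $X\in K$ with $c\cdot X\le\min_Kc\cdot x+\varepsilon$. Throughout,

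$$s=\ln(nN/\tau),$$

and we assume that $n/s$ exceeds a sufficiently large absolute constant.

**Theorem 2.1** *Let $\varepsilon\le1/2$. A search that succeeds with probability at least $4/5$ on every $K\in\mathcal K$ has*

$$m=\Omega\left(\min\left\{\sqrt{\frac ns}\,\ln\frac1\varepsilon,\ \frac ns\right\}\right).$$

**Theorem 2.2** *Let $\tau\le1/4$ and $e^{-n}\le\varepsilon\le1/n$. Boltzmann annealing with a fixed geometric schedule succeeds with probability $9/10$ on every $K\in\mathcal K$ in $O(\sqrt{n/\ln(1/\tau)}\,\ln(1/\varepsilon))$ phases. If $N/\tau\ge n$, a search that also uses mixtures of two Boltzmann distributions does so in $O(\sqrt{n/s}\,\ln(1/\varepsilon))$ phases.*

When $\tau=n^{-\Theta(1)}$ and $N=n^{O(1)}$, both $s$ and $\ln(1/\tau)$ are $\Theta(\ln n)$. This gives the statement in the abstract.

## 3 Preliminaries

We use two elementary facts. For every set $A$, the overlap of $\mu$ and $\nu$ is at most $\mu(A)+\nu(A^c)$. The normalized restrictions of a measure $g$ to sets $S$ and $K$ of positive measure are within variation distance $g(S\triangle K)/g(S)$.

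The next lemma collects Lemmas 3.3, 3.4 and 4.1 of [8]. It is needed only for the upper bound.

**Lemma 3.1** *Let $H$ be convex on a convex body $K\subset\mathbb R^n$. Let $Z(\beta)=\int_Ke^{-\beta H}$, and let $\mu_\beta$ have density $e^{-\beta H}/Z(\beta)$ on $K$.*

1. *The function $\beta^nZ(\beta)$ is logconcave for $\beta>0$.*
2. *If $\mathsf E_\mu(d\nu/d\mu)^2\le A$, then $\mu$ and $\nu$ have overlap at least $\min\{1/2,1/A\}$.*
3. *If $H$ is linear, then $\mathsf E_{\mu_\beta}H\le\min_KH+n/\beta$.*

The following two lemmas are proved in the appendix.

**Lemma 3.2** *Suppose each of $v_1,\dots,v_k$ is, given the earlier ones, a uniform unit vector in a subspace of dimension at least $n/2$. For a fixed $\theta$ with $|\theta|\le1$ and any $\kappa>0$,*

$$\mathsf P\big(\theta\cdot(v_1+\dots+v_k)>\kappa k\big)\le e^{-k\kappa^2n/4}.$$

**Lemma 3.3** *Let $U_1,\dots,U_M$ be independent, identically distributed random sets, each containing any fixed point with probability at most $2/M^2$. For every finite measure $g$ and all $A,b>0$,*

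$$\mathsf P\big(g(U_1)>b\big)\ \mathsf P\big(g(U_1\cup\dots\cup U_M)\le A\big)\le\frac3M\left(1+\frac Ab\right).$$

## 4 Analysis of the lower bound

In Section 4.1, we define a kind of random nested family, which we call a chain. In Section 4.2, we show that a search which is legal on every member of a chain must spend a number of phases proportional to its length. This step does not use convexity. Section 4.3 constructs a long chain of convex bodies, and Section 4.4 combines the two.

### 4.1 Chains

Our sets will be truncated epigraphs $\{(x,t):f(x)\le t\le2\}$, and the objective will be $t$. For such sets we give the search two further advantages. A query at $x$ returns $f(x)$, and overlap is required only between the $x$-marginals.

**Definition 1** *Fix levels $1\ge t_0>\dots>t_L>0$ and an integer $M$, and put $\eta=M^{-2}$. An $(L,M)$-chain consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$, random functions $0\le f_0\le\dots\le f_L$, and $\mathcal F_j$-measurable random functions $h_j\ge t_j$. For each fixed $x$, the following must hold conditionally on $\mathcal F_j$.*

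*(a) With probability at least $1-\eta$, $\max\{f_l(x),t_j\}=h_j(x)$ for all $l\ge j$.*

*(b) If $j\le L-2$, then with probability at least $1-\eta$, $f_{j+1}(x)>t_{j+2}$.*

*(c) If $j\le L-2$, then $(f_{j+2},h_{j+2})$ is the first of $M$ independent, identically distributed pairs $(f^a,h^a)$, all satisfying $f^a\ge f_j$ everywhere.*

Here $\mathcal F_j$ is what is known at level $j$. Property (a) says that this knowledge predicts the set above height $t_j$, and (b) says that it does not locate any point much lower. Property (c) says that the $j$th set contains many independent continuations. The function $f_j$ need not be $\mathcal F_j$-measurable.

We append $f_{L+1}=\max\{f_L,t_L\}$, for which (a) still holds. Let $K_j$ and $S_j$ be the truncated epigraphs of $f_j$ and $h_j$, so that $K_0\supseteq\dots\supseteq K_{L+1}$. Let

$$D_j=\{(x,t): f_l(x)\ne h_j(x)\text{ for some }l\ge j\}.$$

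Outside $D_j$, the sets $S_j$ and $K_l$ coincide for all $l\ge j$. For every fixed point $p$,

$$\mathsf P(p\in S_j\setminus K_{L+1}\mid\mathcal F_j)\le\eta\,\mathbf 1_{S_j}(p),\tag{1}$$

$$\mathsf P(p\in D_{j+2}\mid\mathcal F_j)\le2\eta.\tag{2}$$

The first follows from (a). For the second, use (b) at level $j$ and (a) at level $j+2$: when $f_{j+1}(x)>t_{j+2}$, the maximum in (a) equals $f_l(x)$.

### 4.2 A legal search moves slowly

Suppose a measure puts noticeable mass on the unexplored part of $K_{l+2}$. By (c), it then puts far more mass on $K_l$, so much that the phase would be illegal on $K_l$. The next lemma makes this precise. The *view* of a search consists of its coins and all its observations.

**Lemma 4.1** *Take an $(L,M)$-chain with $L\ge20$ and $M\ge(LN/\tau)^5$. Suppose a search has $m\le L/20$ phases, and that for every outcome of the chain and every $l\le L$ it is legal on $K_l$ with probability at least $4/5$. Then for some outcome, its views on $K_L$ and $K_{L+1}$ are within variation distance $1/2$.*

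**Proof.** Put $Q=LN/\tau\ge20$ and $\zeta=1/(20Q)$.

*A simulated run.* Start with $j_0=0$ and $\tilde\nu_0=\nu_0$. In phase $i$, write $j=j_{i-1}$, $g=g_i$ and $G=g(S_{j+2})$. Examine $l=j+2,\dots,L-4$ in order, and *accept* the first $l$ for which

$$\mathsf P\big(0<g(K_l)\le2G/\tau\ \big|\ \mathcal F_l\big)\ge\frac1{20}.\tag{3}$$

The probability is over the chain, with $g$ held fixed. The indices examined and not accepted are *rejected*. If none is accepted, the simulation halts.

Otherwise set $j_i=l+2$, and answer the queries using $h_{j+2}$. Draw the samples from $\tilde\nu_i$, the normalized restriction of $g$ to $S_{j_i}$ (or $\nu_0$ if $g(S_{j_i})=0$).

Fix the coins of the search and those used to draw the samples. They are independent of the chain. By induction, $j_i$ is a stopping time, and $\tilde\nu_i$ and all choices made for phase $i+1$ are $\mathcal F_{j_i}$-measurable. The events that $l$ is accepted or rejected in phase $i$ lie in $\mathcal F_l$. We may therefore integrate (1) and (2) against the measures chosen by the search.

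*Clean phases.* Call phase $i$ *clean* if:

- No query lies in $D_{j+2}$, and $(\tilde\nu_{i-1}P_i)(D_{j+2})\le\tau/4$.
- If an index is accepted, then $S=S_{j_i}$ satisfies $g(S)>0$ and

$$g(S\setminus K_{L+1})+g(K_{j_i}\setminus S)\le5\zeta g(S).\tag{4}$$

By (2) and Markov's inequality, the first condition fails with probability at most $2N\eta+8\eta/\tau$. For the second, note that acceptance implies $G>0$, and consider the inequalities

$$g(S_{j+2}\setminus K_{L+1})\le G/2,\qquad g(S\setminus K_{L+1})\le\zeta g(S),\qquad g(K_{j_i}\setminus S)\le\zeta G.$$

By (1), the first two fail with probability at most $2\eta$ and $\eta/\zeta$. For the third, condition on $\mathcal F_l$, where $l$ is the accepted index. Property (c) gives $M$ independent copies of $K_{l+2}\setminus S_{l+2}$, all contained in $K_l$. By (2), each contains a fixed point with probability at most $2/M^2$. By (3), their union has measure at most $2G/\tau$ with probability at least $1/20$. So Lemma 3.3 bounds the failure probability by $60(1+2/(\tau\zeta))/M$.

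When all three inequalities hold, $g(K_{j_i})\ge g(K_{L+1})\ge G/2$. Hence $g(S)\ge G/4$, and (4) follows. Summing over phases, the probability that some phase is not clean is at most

$$\frac mM\left(2N+\frac8\tau+62+20Q+\frac{2400Q}\tau\right)\le\frac L{20}\cdot\frac{2500Q}{\tau M}\le\frac{125}{Q^3}\le\frac1{64}.$$

*Comparison with true runs.* Fix $l\le L+1$. In a clean phase with $j_i\le l$, the queries are answered as they would be on $K_l$. Since $K_{L+1}\subseteq K_l\subseteq K_{j_i}$, inequality (4) shows that $\tilde\nu_i$ is within $5\zeta$ of the normalized restriction of $g_i$ to $K_l$.

Given the chain, couple the simulation with the true run on $K_l$, one phase at a time, while phases are clean and $j_i\le l$. Outside an event $B_l$ of probability at most

$$\frac1{64}+5mN\zeta\le\frac1{64}+\frac1{80}<0.03,$$

every simulated phase is clean, and the two views agree through all phases with $j_i\le l$.

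*Few indices are rejected.* Suppose $l$ is rejected in phase $i$ and $B_l$ does not occur. Since $j_{i-1}\le l$, the true run on $K_l$ chooses the same $g_i$ and $P_i$. Also $\|\nu_{i-1}-\tilde\nu_{i-1}\|_{tv}\le5\zeta\le\tau/4$. If $g(K_l)>0$, its overlap in phase $i$ is therefore at most

$$(\nu_{i-1}P_i)(D_{j+2})+\nu_i(D_{j+2}^c)\le\frac\tau2+\frac G{g(K_l)}.$$

This also bounds the overlap of the $x$-marginals, because membership in $D_{j+2}$ depends only on $x$. So the phase is legal only if $0<g(K_l)\le2G/\tau$. As (3) fails for a rejected index, the probability that $l$ is rejected and this inequality holds is at most $1/20$. Thus

$$\mathsf P(l\text{ is rejected})\le\frac15+\frac1{20}+0.03=0.28.$$

A completed phase increases $j$ by four plus the number of indices it rejects. If the simulation halts, it has therefore rejected at least $L-4m-1\ge3L/4$ indices. By Markov's inequality, it halts with probability at most $0.28\cdot4/3<0.38$.

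If it does not halt, then $j_m\le L-2$. Outside $B_L\cup B_{L+1}$, both true runs then have the simulated view. The variation distance between them, averaged over the chain, is at most $0.38+0.06<1/2$. □

### 4.3 A long convex chain

**Lemma 4.2** *Let $M\ge n$, $\kappa=4\sqrt{(\ln M)/n}\le1/30$ and $L\kappa^2\le3/4$. There is an $(L,M)$-chain of convex, 1-Lipschitz functions on $\mathbb R^{n-1}$ with levels $t_j=(1+2\kappa)^{-2j}$ and $\min f_L=0$. All of $K_0,\dots,K_{L+1}$ belong to $\mathcal K$, with $X_{\rm init}=(0,3/2)$.*

**Proof.** Put $q=1/(1+2\kappa)$ and $\rho_j=q^j$, so that $t_j=\rho_j^2$. The hypotheses imply $L\le n/2$. We will use

$$2\kappa\sum_{i=1}^j\rho_i=1-\rho_j,\qquad 2\kappa\sum_{i=1}^j\frac1{\rho_i}\le\frac1{\rho_{j+1}},\qquad q^2(1-q^2)\ge4\kappa q^4>3\kappa.\tag{5}$$

Both sums telescope, and the last inequality uses $\kappa\le1/30$.

*The construction.* Take the complete $M$-ary tree of depth $L$, and write $|u|$ for the depth of a node $u$. Working down from the root, give each non-root node a uniform unit vector in $\mathbb R^{n-1}$ orthogonal to those of its ancestors, with fresh randomness at each node. Let $\sigma_w$ be the sum of the vectors on the path to $w$. Define

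$$\Theta_u=\{\theta:|\theta|\le1,\ \ \theta\cdot\sigma_w\le\kappa|w|\text{ for all }w\text{ on the path to }u\text{ or below }u\}.$$

Define $\bar\Theta_u$ in the same way, using only the nodes on the path to $u$ (including $u$). Let

$$W_u(x)=\max_{\theta\in\Theta_u}\theta\cdot x,\qquad\bar W_u(x)=\max_{\theta\in\bar\Theta_u}\theta\cdot x.$$

If $v_1,\dots,v_j$ are the vectors on the path to $u$, put $\ell_i(x)=\rho_i^2-\frac12\rho_i\,v_i\cdot x$ and

$$f_u=\max\{0,\ W_u-1,\ \ell_1,\dots,\ell_j\},\qquad h_u=\max\{t_j,\ \bar W_u-1,\ \ell_1,\dots,\ell_j\}.$$

If $u'$ is below $u$, then $\Theta_u\subseteq\Theta_{u'}\subseteq\bar\Theta_u$. Hence

$$W_u\le W_{u'}\le\bar W_u,\qquad f_u\le f_{u'}.\tag{6}$$

Let $u_0,\dots,u_L$ be the path that always takes the first child. From now on $v_1,\dots,v_L$ are its vectors. Set $f_j=f_{u_j}$ and $h_j=h_{u_j}$, and let $\mathcal F_j$ be generated by $v_1,\dots,v_j$.

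*Rounding and the minimum.* Each $f_j$ is convex and 1-Lipschitz, with $f_j(0)\le1$. So each $K_j$ contains $B(X_{\rm init},1/4)$. Each $\Theta_u$ contains the ball of radius $\kappa$, so points of $K_j$ have $|x|\le3/\kappa\le\frac34\sqrt n$. This gives the outer ball.

Let $x^*=2\sum_{i\le L}\rho_iv_i$. Then $\ell_i(x^*)=0$ for all $i$. As the $\rho_i$ decrease, $x^*$ is a nonnegative combination of the $\sigma_{u_i}$. Summation by parts and (5) give

$$W_{u_L}(x^*)\le2\kappa\sum_{i\le L}\rho_i=1-\rho_L.\tag{7}$$

Thus $f_L(x^*)=0$.

*Property (c).* For $a=1,\dots,M$, let $w_a$ be the first child of the $a$th child of $u_j$. Given $\mathcal F_j$, the pairs $(f_{w_a},h_{w_a})$ depend on disjoint subtrees, so they are independent and identically distributed. By (6), $f_{w_a}\ge f_j$.

*Properties (a) and (b).* Condition on $\mathcal F_j$ and fix $x$. Let $t=h_j(x)\ge\rho_j^2$, and let $z$ be the component of $x$ orthogonal to $v_1,\dots,v_j$. We first show that

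$$|z|\le6t/\rho_{j+1}.\tag{8}$$

Assume $z\neq0$. The unit vector $\kappa\sigma_{u_j}+\sqrt{1-j\kappa^2}\,z/|z|$ lies in $\bar\Theta_{u_j}$. For $i\le j$, the inequality $\ell_i(x)\le t$ gives $v_i\cdot x\ge2(\rho_i-t/\rho_i)$. By (5),

$$1+t\ge\bar W_{u_j}(x)\ge\kappa\sum_{i\le j}v_i\cdot x+\frac{|z|}2\ge1-\rho_j-\frac t{\rho_{j+1}}+\frac{|z|}2.$$

Both $t$ and $\rho_j$ are at most $t/\rho_{j+1}$, so (8) follows.

Let $\theta$ attain the maximum in $\bar W_{u_j}(x)$. Consider the event that

$$\theta\cdot(\sigma_w-\sigma_{u_j})\le\kappa(|w|-j)\ \text{ for all }w\text{ below }u_j,\qquad|v_i\cdot z|\le\kappa|z|\ \text{ for all }i>j.$$

There are $M^k$ nodes $k$ steps below $u_j$, and $e^{-\kappa^2n/4}=M^{-4}$. By Lemma 3.2, the event fails with probability at most

$$\sum_{k\ge1}M^kM^{-4k}+2LM^{-4}\le4M^{-3}\le\eta.$$

Suppose it holds. Then $\theta\in\Theta_{u_j}$, and (6) gives $W_{u_l}(x)=\bar W_{u_j}(x)$ for all $l\ge j$. For $i>j$ we have $v_i\cdot x=v_i\cdot z$, so by (8),

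$$|\ell_i(x)-t_i|\le\tfrac12\rho_{j+1}\kappa|z|\le3\kappa t.$$

In particular, $\ell_i(x)\le(q^2+3\kappa)t\le t$ by (5). This proves (a).

For (b), if $t>t_j$ then the identity just proved gives $f_{j+1}(x)=t>t_{j+2}$. If $t=t_j$, then by (5),

$$f_{j+1}(x)\ge\ell_{j+1}(x)\ge(q^2-3\kappa)t_j>q^4t_j=t_{j+2}.\qquad\square$$

### 4.4 Proof of Theorem 2.1

Choose coordinates in which the objective is $t$. Let $M=\lceil e^{5s}\rceil$, so that $\kappa=\Theta(\sqrt{s/n})$. Apply Lemma 4.2 with

$$L=\left\lfloor\min\left\{\frac{\ln(1/\varepsilon)}{4\kappa},\ \frac3{4\kappa^2}\right\}\right\rfloor.$$

Since $n/s$ is large, $\kappa\le1/30$ and $20\le L\le n$. Hence $M\ge(LN/\tau)^5$. Also $t_L>e^{-4\kappa L}\ge\varepsilon$.

A successful run on $K_L$ outputs a point with $t\le\varepsilon$. A successful run on $K_{L+1}$ outputs a point with $t\ge t_L>\varepsilon$. So for every outcome of the chain, the two views are at variation distance at least $3/5$. By Lemma 4.1, $m>L/20$. □

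## 5 Annealing attains the bound

The schedule is that of [10] followed by that of [8], with the step size adjusted to the allowed overlap.

**Proof.** [of Theorem 2.2] Use the notation of Lemma 3.1. Let $1\le b\le n/4$ and $\beta'=(1+u)\beta$, where $|u|\le\frac12\sqrt{b/n}$. By part 1 of that lemma,

$$\mathsf E_{\mu_\beta}\left(\frac{d\mu_{\beta'}}{d\mu_\beta}\right)^2=\frac{Z(2\beta'-\beta)Z(\beta)}{Z(\beta')^2}\le\left(1+\frac{u^2}{1+2u}\right)^n\le e^{b/2}.\tag{9}$$

With $b=\ln(1/\tau)$, part 2 shows that the step from $\beta$ to $\beta'$ is a legal phase.

Write $r$ and $R$ for the inner and outer radii. Start with $H(x)=|x-X_{\rm init}|$ and $\beta=2n/r$. Let $P_1$ draw from the density proportional to $e^{-\beta H}$ on all of $\mathbb R^n$. Under this density $H$ has mean $r/2$, so at least half the mass is in $K$, and the first phase is legal.

Decrease $\beta$ geometrically to $1/(2R)$. Then pass to the uniform distribution, and from there to $H(x)=c\cdot x$ with $\beta=1/(4R)$. Both of these Boltzmann densities vary by a factor less than 2 on $K$, so both steps are legal. Finally, increase $\beta$ geometrically to $20n/\varepsilon$. By part 3 and Markov's inequality, the last sample is $\varepsilon$-optimal with probability at least $19/20$. The number of phases is $O(\sqrt{n/b}\,\ln(n/\varepsilon))$.

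For the second claim, take $b=\max\{\ln(1/\tau),\ln N\}$, which is at least $s/4$. Only the case $b=\ln N$ remains, and there $N\ge\sqrt n$. Under $\mu_\beta$, the variable $e^{-(\beta'-\beta)H}$ has mean $A=Z(\beta')/Z(\beta)$. By (9), its second moment is at most $\sqrt NA^2$. The median of the means of groups of $\lceil16\sqrt N\rceil$ samples is therefore an estimate $\hat A\in[A/2,3A/2]$, except with probability $e^{-\Omega(\sqrt N)}$.

Between $\mu_\beta$ and $\mu_{\beta'}$, insert a phase with weight $e^{-\beta H}+e^{-\beta'H}/\hat A$. This is a mixture giving weight at least $1/3$ to each, so both steps are legal. There are $O(n^{3/2})$ estimates, and all are accurate with probability at least $19/20$. □

The first half of the schedule reaches the uniform distribution on $K\in\mathcal K$ in $O(\sqrt{n/s}\,\ln n)$ phases. So a free uniform start, as in [8], can save at most this many phases.

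## 6 Extending to sampling, volume and quasiconvex functions

The model is unchanged by any known change of variables, since it allows all measures and kernels. A projective map turns the hidden tip of our bodies into nearly all of their volume.

**Theorem 6.1** *Let $4\ln n\le\ln\Lambda\le\frac14\sqrt{n/s}$. Suppose that, on every convex body with $R/r\le\Lambda$, a search is legal with probability at least $4/5$ and outputs a point whose distribution is within variation distance $1/5$ of uniform. Then $m=\Omega(\sqrt{n/s}\,\ln\Lambda)$. The same holds for a search that instead estimates the volume within a factor $2^n$ with probability $4/5$.*

**Proof.** Take $M$ and $\kappa$ as in Section 4.4. Let $L$ be the largest integer with $\delta:=t_L\ge\Lambda^{-3/4}$. Then $\delta\le2n^{-3}$ and $L=\Theta(\sqrt{n/s}\,\ln\Lambda)$. From $t_L\le e^{-3\kappa L}$ and $\ln M\le6s$ we get $L\kappa^2\le\frac14\kappa\ln\Lambda<3/4$, so Lemma 4.2 applies.

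Keep the chain only up to level $L'=\lfloor L/4\rfloor$. This is an $(L',M)$-chain. Its last two bodies are $K=K_{L'}$ and $K^-=K\cap\{t\ge t_{L'}\}$, where $t_{L'}\ge\delta^{1/4}$.

The map $\Phi(x,t)=(x,1)/(t+\delta)$ preserves convexity on $\{t\ge0\}$ and has Jacobian of absolute value $(t+\delta)^{-(n+1)}$. It is bi-Lipschitz on $B(X_{\rm init},1/4)$ with absolute constants. So the image of each body in the chain has $R/r=O(\sqrt n/\delta)\le\Lambda$. Extend $\Phi$ to a Borel bijection of $\mathbb R^n$. Pulling back measures, kernels and queries turns a search on the images into a search on the original bodies, with the same overlaps.

Let $\omega$ be the volume of the unit ball in $\mathbb R^{n-1}$. By (7), $f_L(x^*+y)=0$ whenever $|y|\le\rho_L=\sqrt\delta$ and $v_i\cdot y\ge0$ for all $i$. The body $K\supseteq K_L$ contains these points at all heights in $[0,\delta]$. Hence

$$\mathrm{vol}\,\Phi(K)\ge\frac{2^{-L}\omega\,\delta^{(n-1)/2}\cdot\delta}{(2\delta)^{n+1}},\qquad\mathrm{vol}\,\Phi(K^-)\le\frac{2\omega\,n^{(n-1)/2}}{\delta^{(n+1)/4}}.$$

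The ratio is at least $(\delta^{-1/4}/(4\sqrt n))^n\ge(n^{1/4}/5)^n>4^n$. Either kind of output therefore puts the views on $\Phi(K)$ and $\Phi(K^-)$ at distance greater than $1/2$. By Lemma 4.1, $m>L'/20$. □

A search for the minimum of a function $f$ works on its epigraph, as in Section 4.1. This includes sampling $x$ with weight $e^{-f(x)/T}$, or from a level set of $f$, or from any mixture of these, multiplied by any explicit weight. When $f$ is only quasiconvex, there are much longer chains.

**Theorem 6.2** *Let $e^{-n}\le\varepsilon\le1/3$. Consider the quasiconvex functions $f:[0,1]^n\to[0,1]$ whose minimizers contain a cube of side $\varepsilon$, and which take every other value on a set of measure zero. Suppose that on each of them, with probability at least $4/5$, a search is legal and outputs a minimizer. Then $m=\Omega((n/s)\ln(1/\varepsilon))$.*

**Proof.** Let $M=\lceil e^{10s}\rceil$, $b=\lceil2\log_2M\rceil$ and $L=\big\lfloor n\lfloor\log_3(1/\varepsilon)\rfloor/b\big\rfloor$. Then $20\le L\le n^2$, so $M\ge(LN/\tau)^5$.

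Start with $C_0=[0,1]^n$. Obtain the box $C_{j+1}$ from $C_j$ by taking the next $b$ coordinates in cyclic order, and keeping the first or last third of each side at random. The box $C_L$ contains a cube of side $\varepsilon$. Let $\mathcal F_j$ be generated by $C_0,\dots,C_j$, and put $t_j=2^{-j}$.

Define boxes $C(t)$ for $t_L\le t\le1$ by setting $C(t_j)=C_j$ and interpolating the endpoints linearly. Let $\phi(x)=\min\{t:x\in C(t)\}$, with $\phi=\infty$ outside the cube. Let $f_l$ equal $0$ on $C_l$ and $\phi$ elsewhere, and let $h_j=\max\{\phi,t_j\}$. The level sets of $f_l$ are boxes, and a positive value $t$ is taken only on the boundary of $C(t)$. So $f_l$ is in the class.

Property (a) holds with certainty. Property (b) holds because, given $\mathcal F_j$, a fixed point lies in $C_{j+1}$ with probability at most $2^{-b}\le\eta$. For (c), take $M$ independent continuations from $C_j$.

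Append one phase that repeats the last distribution and queries the output point. On $f_L$ the answer is $0$ with probability at least $4/5$, and on $f_{L+1}$ it is never $0$. By Lemma 4.1, $m+1>L/20$. □

Thus, for polynomial $N$ and $1/\tau$, the $O^*(n)$ phases of Bertsimas and Vempala [3] for quasiconvex functions cannot be improved by more than logarithmic factors in this model.

## 7 Conclusions and future work

The $\sqrt n$ barrier does not depend on which densities can be sampled efficiently. It arises because a search must keep its overlap while it is uncertain about the volume ahead. Convexity limits that uncertainty, and quasiconvexity does not.

The requirement that phases be legal is essential. If a search could test a distribution and be told, without penalty, that it fails to overlap, then it could find the weight of the mixture in the introduction by bisection. Our bounds also count phases only, and say nothing about the cost of each.

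Two questions remain. Our construction stops after $O(n/s)$ levels, so Theorems 2.1 and 2.2 no longer match when $\ln(1/\varepsilon)\gg\sqrt{n/s}$. We expect the upper bound to be the truth there. Second, the proof uses the fact that enlarging $K$ can only add mass. We do not know whether weights that depend on $f(x)$ non-monotonically, or on an arbitrary computation with the oracle, can save phases.

## A Remaining proofs

**Proof.** [of Lemma 3.2] If $v$ is a uniform unit vector in a subspace of dimension $d$, the odd moments of $\theta\cdot v$ vanish, and its even moments are at most those of a normal variable of variance $1/d$. So $\mathsf Ee^{\lambda\theta\cdot v}\le e^{\lambda^2/(2d)}\le e^{\lambda^2/n}$. Conditioning successively, the probability in question is at most $e^{-\lambda\kappa k+k\lambda^2/n}$. Take $\lambda=\kappa n/2$. □

**Proof.** [of Lemma 3.3] Let $V=U_2\cup\dots\cup U_M$. With the convention $0/0=0$,

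$$Y:=\frac{g(U_1)}{g(U_1\cup V)}\le\frac{g(U_1\setminus V)}{g(U_1\cup V)}+\frac{g(U_1\cap V)}{g(U_1)}.$$

The $M$ sets $U_a\setminus\bigcup_{a'\ne a}U_{a'}$ are disjoint, so by symmetry the first term has expectation at most $1/M$. Given $U_1$, each point lies in $V$ with probability at most $2/M$, so the second term has expectation at most $2/M$. Thus $\mathsf EY\le3/M$.

The events $g(U_1)>b$ and $g(V)\le A$ are independent, and together they imply $Y\ge b/(A+b)$. The second contains the event $g(U_1\cup V)\le A$. Markov's inequality completes the proof. □
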